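\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Or}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle_F}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{The Entrywise $\ell_4$ Norm on the Orthogonal Group $\Or(r)$\\
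Can Have $\exp(r^{2-o(1)})$ Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Up to signed permutations of rows and columns, the function
\[
Q\longmapsto \norm{Q}_4^4=\sum_{i,j=1}^r q_{ij}^4
\]
is known to have a single local maximizer on $\Or(r)$. We show that its
nondegenerate local minimizers can be almost as numerous as its degree allows.
For all large $r$ of the form $6\cdot2^a12^b$, there are at least
$\exp(cr^2\log\log r/\log r)$ inequivalent nondegenerate local minimizers that
are not global. The same lower bound holds for nondegenerate stationary points
in every large dimension, while B\'ezout's theorem allows at most
$2^{3r^2/2}$. The proof plants a random sparse set of defects in the tensor
product of a Hadamard matrix with an explicit $6\times6$ matrix, and shows that
a typical set of defects is carried by an exact local minimizer. For large
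$r=6\cdot2^a12^b$, the method gives the same lower bound for almost Hadamard
matrices, the local maximizers of the entrywise $\ell_1$ norm.
\end{abstract}

We write $X\circ Z$ and $X^{\circ m}$ for entrywise products and powers, and
$\norm{X}_F$, $\norm{X}_\op$, $\norm{X}_{\max}$ for the Frobenius norm, the
operator norm, and the largest modulus of an entry. The letters $c,C$ denote
positive absolute constants that may change from line to line.

\section{Problem formulation and main result}

Consider
\[
 f_r(Q)=\sum_{i,j=1}^r q_{ij}^4,\qquad Q\in\Or(r).
\]
Call two matrices \emph{equivalent} if they differ by signed permutations of
rows and columns. These operations preserve $f_r$.

Jin~\cite{Jin} gives a direction of positive curvature at each stationary
point of $f_r$ that is not equivalent to the identity. That paper avoids
classifying the stationary points, and it does not claim that their Hessians
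are indefinite, since some of them may be local minimizers. We ask how far its
theorem can be extended in these two respects. Are the remaining stationary
points few? Are the local minimizers a small exceptional family?

On the unit sphere both answers are yes. There $\sum_ix_i^4$ has $r$ classes of
stationary points, of which one consists of local minimizers. On the orthogonal
group both answers are no. The table counts equivalence classes for large $r$,
with
\[
 L(r)=\exp\Bigl(c_0\,\frac{r^2\log\log r}{\log r}\Bigr)
\]
for an absolute constant $c_0>0$.

\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
Points & Dimensions & At least & At most\\
\midrule
local maximizers \cite{Boumal,Jin} & all & $1$ & $1$\\
nondegenerate local minimizers & large $r=6\cdot2^a12^b$ & $L(r)$ & $2^{3r^2/2}$\\
nondegenerate stationary points & all large $r$ & $L(r)$ & $2^{3r^2/2}$\\
\bottomrule
\end{tabular}
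\end{center}

A stationary point is \emph{nondegenerate} if its Hessian is nonsingular. In
the last two rows the logarithms of the two bounds differ by a factor
$O(\log r/\log\log r)$, so both counts are $\exp(r^{2-o(1)})$.

\section{Related work}

Zhai et al.~\cite{Zhai} maximized $f_r$ for dictionary learning and conjectured
that all its local maximizers are global. This was proved by
Boumal~\cite{Boumal} and independently by Jin~\cite{Jin}.

The closest work on the opposite extremum concerns almost Hadamard matrices.
Local maximizers of the $\ell_1$ norm on $\Or(r)$ were studied by Banica,
Collins, and Schlenker~\cite{BCS} and by Banica, Nechita, and
\.Zyczkowski~\cite{BNZ}. Banica and Nechita~\cite{BN} treated general
exponents. In their terminology, a rescaled local minimizer of $f_r$ is
$4$-almost Hadamard. The examples in these papers come from Hadamard matrices,
block designs, circulants, and tensor products. For instance, \cite{BN} counts
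$2^{\lfloor r/2\rfloor+1}$ symmetric circulant orthogonal matrices and shows
that those without zero entries are stationary for every exponent. We know of
no earlier lower bound of the form $\exp(r^{1+\delta})$, $\delta>0$, for the
number of isolated local extrema or stationary points of either norm.

Physicists have long expected many metastable states in models of this kind.
Cugliandolo, Kurchan, Parisi, and Ritort~\cite{CKPR} observed glassy dynamics
in a matrix model without disorder whose ground states are Hadamard matrices.
Dong et al.~\cite{Dong} did so for the $\ell_1$ norm on the orthogonal group.
Parisi and Potters~\cite{PP} computed the mean number of metastable states in a
related random model. These works rely on simulation or on random models, and
do not give a rigorous count for $f_r$.

We use three existing ideas. Stationarity is written through a polar
decomposition, as in the algorithm of~\cite{Zhai}. Matrix functions are
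differentiated with the classical Daleckii--Krein formula. Concentration comes
from the entropy method~\cite{BLM}, in a form close to the Bernoulli
inequalities of Bobkov and Ledoux~\cite{BL}.

\section{Main theorem}

The quadratic form $\cH_Q$ below is one quarter of the second variation; see
\eqref{eq:hessian}.

\begin{theorem}[Number of local minimizers and stationary points]
\label{thm:main}
There is an absolute constant $c_0>0$ such that the following hold for all
sufficiently large $r$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $r=6\cdot2^a12^b$ with integers $a,b\ge0$. Then $\min f_r=1$, and
$f_r$ has at least $L(r)$ pairwise inequivalent strict local minimizers $Q$
satisfying
\[
 1.2<f_r(Q)<1.22,\qquad
 0.7\le\sqrt r\,|q_{ij}|\le1.7,\qquad
 \cH_Q(\Omega)\ge\frac{\norm{\Omega}_F^2}{20r}
\]
for all $i,j$ and all skew-symmetric $\Omega$.
\item With no condition on the form of $r$, the function $f_r$ has at least
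$L(r)$ pairwise inequivalent nondegenerate stationary points.
\item The function $f_r$ has at most $2^{3r^2/2}$ nondegenerate stationary
points.
\end{enumerate}
\end{theorem}

At a normalized Hadamard matrix, $\cH_Q(\Omega)=2\norm{\Omega}_F^2/r$. So the
minima in (i) are as strongly curved as the global ones, up to a constant
factor. The $\ell_1$ version is Theorem~\ref{thm:l1}.

\section{First- and second-order conditions}

Put $A_Q=Q^\top Q^{\circ3}$. Differentiating $f_r(Qe^{t\Omega})$ for skew
$\Omega$, as in~\cite[Sections 4--5]{Jin}, shows that $Q$ is stationary exactly
when $A_Q$ is symmetric. The second derivative at $t=0$ is then
$4\cH_Q(\Omega)$, where
\begin{equation}
 \cH_Q(\Omega)=3\sum_{i,j}q_{ij}^2(Q\Omega)_{ij}^2
 -\tr(A_Q\Omega^\top\Omega).
 \label{eq:hessian}
\end{equation}
From now on,
\[
 \lambda=2.4,\qquad \nu=\sqrt{3r/2}.
\]

\begin{lemma}\label{lem:criterion}
Let $Q\in\Or(r)$ and $Y=\nu Q$. Suppose that all entries of $Y$ have modulus
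at least $0.9$, and that $\lambda Y-Y^{\circ3}=YP$ for a symmetric
$P\succeq0.05I$. Then $Q$ is stationary and
$\cH_Q(\Omega)\ge\norm{\Omega}_F^2/(20r)$ for all skew $\Omega$.
\end{lemma}

\begin{proof}
The matrix $A_Q=\nu^{-2}(\lambda I-P)$ is symmetric and at most
$2.35\nu^{-2}I$. Also $3q_{ij}^2\ge2.43\nu^{-2}$. Hence
$\cH_Q(\Omega)\ge0.08\nu^{-2}\norm{\Omega}_F^2$.
\end{proof}

\section{A cell with two states}\label{sec:cell}

Let $T(x,y)$ be the $3\times3$ matrix with diagonal entries $x$ and
off-diagonal entries $y$, and set
\[
 [u_1,u_2,v_1,v_2]=
 \begin{pmatrix}T(u_1,u_2)&T(v_1,v_2)\\-T(v_1,v_2)&T(u_1,u_2)\end{pmatrix}.
\]
With $z_j=u_j+\ii v_j$, the correspondence
\begin{equation}
 [u_1,u_2,v_1,v_2]\longleftrightarrow(p,q)=(z_1-z_2,\;z_1+2z_2)
 \label{eq:coords}
\end{equation}
identifies these matrices with the algebra $\mathbb C^2$. Transposition becomes
complex conjugation. Let $\gamma$ be the real root of $2\gamma^3+5\gamma=2$,
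and put
\[
 s=\sqrt{1-\gamma^2},\qquad \alpha=3(1-\gamma+\gamma^2),\qquad
 \omega=-\gamma+\ii s.
\]
Numerically, $\gamma\approx0.37834$, $s\approx0.92567$, and
$\alpha\approx2.2944$. Define
\[
 B_0=[\,2-\gamma,\,-1-\gamma,\,s,\,s\,]\longleftrightarrow(3,3\omega),
 \qquad A_0\longleftrightarrow(\alpha,s^2).
\]
The matrix $B_0^{\circ3}$ corresponds to
$(3\alpha,\,6-18\gamma-3\gamma^3+3\ii s^3)$, which equals
$(3\alpha,3s^2\omega)$ by the choice of $\gamma$. Thus
\[
 B_0^\top B_0=9I,\qquad B_0^{\circ3}=B_0A_0=A_0B_0.
\]
The matrix $A_0$ is symmetric, with eigenvalues $\alpha$ (four times) and $s^2$
(twice).

On all of $\R^{6\times6}$ define
\[
 \tau_0X=\tfrac19B_0X^\top B_0,\qquad
 DX=3B_0^{\circ2}\circ X,\qquad
 \Lambda X=A_0X+XA_0,
\]
and put $\widetilde D=\tau_0D\tau_0$ and $K=\widetilde D-\Lambda$. The map
$\tau_0$ is an isometric involution. Hence $K$ is self-adjoint, and
\begin{equation}
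 K\succeq3s^2-2\alpha\succ-2.02.
 \label{eq:K}
\end{equation}
The equation governing an isolated defect will turn out to be $\Psi(B)=0$,
where
\[
 \Psi(B)=B^{\circ3}-B_0^{\circ3}+K(B-B_0).
\]
Clearly $\Psi(B_0)=0$. The construction rests on a second solution.

\begin{lemma}\label{lem:cell}
There is $B_1\in\R^{6\times6}$ with $\Psi(B_1)=0$ whose entries have moduli in
$[1.03,1.91]$ and whose sign matrix is $[1,-1,-1,1]$. In particular,
$\sgn B_1\ne\sgn B_0=[1,-1,1,1]$.
\end{lemma}

\begin{proof}
Take $B_*=[1.655,-1.280,-1.305,1.515]$ and $Z=B_*-B_0$. In the coordinates
\eqref{eq:coords}, we have $\tau_0(p,q)=(\bar p,\omega^2\bar q)$ and
$\Lambda(p,q)=(2\alpha p,2s^2q)$. This gives the following values, each within
$0.001$.
\begin{center}
\begin{tabular}{@{}lrrrr@{}}
\toprule
 & $u_1$ & $u_2$ & $v_1$ & $v_2$\\
\midrule
$Z$ & $0.033$ & $0.098$ & $-2.231$ & $0.589$\\
$\tau_0Z$ & $0.148$ & $0.213$ & $1.576$ & $-1.244$\\
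$D\tau_0Z$ & $1.164$ & $1.211$ & $4.051$ & $-3.198$\\
$\widetilde DZ$ & $-0.338$ & $-0.290$ & $-6.228$ & $1.021$\\
$\Lambda Z$ & $-0.067$ & $0.231$ & $-9.228$ & $3.713$\\
$B_*^{\circ3}-B_0^{\circ3}$ & $0.268$ & $0.521$ & $-3.016$ & $2.684$\\
$\Psi(B_*)$ & $-0.002$ & $0.000$ & $-0.016$ & $-0.007$\\
\bottomrule
\end{tabular}
\end{center}
So $\norm{\Psi(B_*)}_F\le6\cdot0.02=0.12$.

On the ball $\norm{B-B_*}_F\le1/4$ in $\R^{6\times6}$, the entries keep their
signs and have moduli in $[1.03,1.91]$. By \eqref{eq:K}, the Jacobian of $\Psi$
there is self-adjoint and at least $3(1.03)^2-2.02>1$. Thus $\Psi$ is a
gradient, and on the boundary of the ball
\[
 \ip{\Psi(B)}{B-B_*}\ge\tfrac1{16}-0.03>0.
\]
Its potential therefore attains its minimum over the ball at an interior point
$B_1$.
\end{proof}

\section{Main proof: sparse random defects}

We place a signed copy of $B_0$ or $B_1$ in each cell of a large matrix. For
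every such pattern we solve a strongly monotone version of the stationarity
equation. We then show that, for a random sparse pattern, the solution lies in
the region where the modified equation agrees with the true one.

\subsection{Patterns and their symmetries}

An automorphism of a Hadamard matrix $H\in\{\pm1\}^{n\times n}$ is a pair of
signed permutation matrices with $S_1HS_2^\top=H$. Call $H$ \emph{transitive}
if its automorphisms permute the $n^2$ positions transitively.

The matrix $\bigl(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\bigr)$ is
transitive: a row swap is undone by negating a column, and a column swap by
negating a row. The Hadamard matrix of order $12$ is also transitive. By
Hall~\cite{Hall}, its automorphism group modulo the center is $M_{12}$, acting
on the rows and columns by its two inequivalent transitive actions of degree
$12$. A row stabilizer $M_{11}$ therefore fixes no column. Since $M_{11}$ has
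no proper subgroup of index less than $11$, it is transitive on the columns.
Tensor products preserve transitivity, so transitive Hadamard matrices exist
for all $n=2^a12^b$.

Fix such an $H$ and let $r=6n$, so that $\nu=3\sqrt n$. Index the positions of
$H$ by $k\in\cC=\{1,\dots,n\}^2$ and write $h_k$ for its entries. An $r\times r$
matrix $X$ splits into $6\times6$ \emph{cells} $X_{[k]}$. For a \emph{pattern}
$\sigma\in\{0,1\}^{\cC}$, put $|\sigma|=\sum_k\sigma_k$ and define
\[
 (\overline Y_\sigma)_{[k]}=h_kB_{\sigma_k},\qquad
 \overline M_\sigma=\lambda\overline Y_\sigma-\overline Y_\sigma^{\circ3}.
\]
For $\sigma=0$ these matrices are
\[
 Y_0=H\otimes B_0,\qquad M_0=Y_0P_0,\qquad
 P_0=I_n\otimes(\lambda I-A_0)\succeq0.1I.
\]
The matrix $U=Y_0/\nu$ is orthogonal and commutes with $P_0$. Put
\[
 \tau X=UX^\top U,\qquad \cL X=P_0X+XP_0,
\]
and let $D,\widetilde D,\Lambda,K$ act cell by cell. The map $\tau$ is the
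tensor product of the isometric involutions $Z\mapsto HZ^\top H/n$ and
$\tau_0$. Therefore
\begin{equation}
 \tau D=\widetilde D\tau,\qquad \cL+\widetilde D-\lambda=K+\lambda\succeq0.38.
 \label{eq:ops}
\end{equation}

An automorphism $g=(S_1,S_2)$ acts on matrices by
$gX=(S_1\otimes I)X(S_2\otimes I)^\top$, and on patterns by permuting the
cells. When it moves cell $k$ to cell $k'$, it multiplies the cell by
$h_kh_{k'}$. It commutes with $\tau$ and with the cellwise operators above, and
$g\overline Y_\sigma=\overline Y_{g\sigma}$.

\subsection{A monotone equation}

Fix a smooth, odd, nondecreasing function $\chi$ equal to $1$ on
$[0.05,\infty)$. For a singular value decomposition $M=U_1\Sigma U_2^\top$, set
\[
 \cP(M)=\nu\,U_1\chi(\Sigma/\nu)U_2^\top.
\]
If all singular values of $M$ are at least $0.05\nu$, then $\cP(M)/\nu$ is the
orthogonal polar factor of $M$. With the notation
$\widehat M=\bigl(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\bigr)$,
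we have $\widehat{\cP(M)}=\nu\chi(\widehat M/\nu)$.

\begin{lemma}\label{lem:polar}
The map $\cP$ is continuously differentiable, and $\cP'(M)$ is self-adjoint
with $0\preceq\cP'(M)\preceq C$. There is a finite measure $\mu$ on $\R$,
depending only on $\chi$, such that for all $M,X,V$,
\begin{equation}
 \norm{(\cP'(M+X)-\cP'(M))V}_F
 \le\frac1\nu\int\norm{\widehat X\,e^{\ii z\widehat M/\nu}\,\widehat V}_F\,d\mu(z).
 \label{eq:duhamel}
\end{equation}
Moreover,
\begin{equation}
 \tau\cP'(M_0)=-\cP'(M_0),\qquad \cL\,\cP'(M_0)=1-\tau.
 \label{eq:base}
\end{equation}
\end{lemma}

\begin{proof}
Since $\chi'$ is smooth and compactly supported,
$\chi'(x)=\int w(t)e^{\ii tx}dt$ for a Schwartz function $w$. Put
$N=\widehat M/\nu$. Differentiating
$\chi(N)=\int w(t)(e^{\ii tN}-I)(\ii t)^{-1}dt$ gives
\[
 \widehat{\cP'(M)V}
 =\int w(t)\int_0^1e^{\ii utN}\,\widehat V\,e^{\ii(1-u)tN}\,du\,dt.
\]
In an eigenbasis of $N$, with eigenvalues $x_i$, this multiplies the $(i,j)$
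entry of $\widehat V$ by $\int_0^1\chi'(ux_i+(1-u)x_j)\,du\in[0,C]$. This proves
the first assertion.

For $N'=N+\widehat X/\nu$, Duhamel's formula reads
\[
 e^{\ii yN'}-e^{\ii yN}
 =\frac{\ii}{\nu}\int_0^ye^{\ii(y-z)N'}\widehat Xe^{\ii zN}\,dz.
\]
Replace $N$ by $N'$ in the two exponentials, one at a time, and take adjoints
when estimating the right-hand one. The matrix
$e^{\ii utN}\widehat Ve^{\ii(1-u)tN}$ changes in Frobenius norm by at most
$\nu^{-1}\int_{-|t|}^{|t|}\norm{\widehat Xe^{\ii zN}\widehat V}_F\,dz$. So
\eqref{eq:duhamel} holds with the density $\int_{|t|\ge|z|}|w(t)|\,dt$.

Near $M_0$ we have $M=YP$ with $Y=\cP(M)$, $Y^\top Y=\nu^2I$, and $P$
symmetric. Differentiation at $M_0$ in the direction $X$ gives
$\tau\dot Y=-\dot Y$ and $X=\dot YP_0+Y_0\dot P$. Now $\tau$ fixes $Y_0\dot P$,
and $\tau(\dot YP_0)=P_0\,\tau\dot Y=-P_0\dot Y$. Hence $X-\tau X=\cL\dot Y$.
\end{proof}

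The function $\lambda y-y^3$ has negative derivative on $[0.9,2]$. Extend it
from this interval to a smooth function on $\R$ whose derivative is negative
everywhere and equals $-1$ outside a compact set. Let $\phi_+$ be the inverse
function, and let $\phi_-(m)=-\phi_+(-m)$. Then
\begin{equation}
 -C\le\phi_\pm'\le-c,\qquad|\phi_\pm''|\le C,\qquad|\phi_+-\phi_-|\le C,
 \label{eq:phi}
\end{equation}
and, whenever $\pm y\in[0.9,2]$,
\begin{equation}
 \phi_\pm(m)=y\quad\Longleftrightarrow\quad m=\lambda y-y^3.
 \label{eq:branch}
\end{equation}
Let $\phi_\sigma$ act entrywise on matrices, using $\phi_+$ where
$\overline Y_\sigma$ is positive and $\phi_-$ where it is negative. Thus
$\phi_\sigma(\overline M_\sigma)=\overline Y_\sigma$. Extend the definition to
$\sigma\in[0,1]^{\cC}$ by interpolating affinely in $\sigma_k$ on cell $k$.
Our equation is
\begin{equation}
 \boxed{\;\cP(M)=\phi_\sigma(M).\;}
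 \label{eq:monotone}
\end{equation}
The Jacobian $\cJ=\cP'(M)-\phi_\sigma'(M)$ is self-adjoint and at least $c$
everywhere. So $\cP-\phi_\sigma$ is the gradient of a strongly convex function,
and \eqref{eq:monotone} has a unique solution $M(\sigma)$. It is $C^1$ in
$\sigma$ by the implicit function theorem, and $M(0)=M_0$.

\subsection{Dependence on the pattern}

For a function $F$ of the pattern, let $\delta_kF$ be its change when
$\sigma_k$ is flipped. For a family $Z=(Z_k)_{k\in\cC}$ of real $r\times r$
matrices, define the norm
\[
 \beta(Z)=\sup_{\norm{V}_F=1}\Bigl(\sum_k\ip{V}{Z_k}^2\Bigr)^{1/2}.
\]
Testing with $V=e_ie_j^\top$ gives the first inequality below. Testing with
$V=e_iv^\top$ and $V=ve_i^\top$ and summing over $i$ gives the second:
\begin{equation}
 \sum_k\norm{Z_k\circ W}_F^2\le\beta(Z)^2\norm{W}_F^2,\qquad
 \sum_k\widehat Z_k^{\,2}\preceq r\beta(Z)^2I.
 \label{eq:bessel}
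\end{equation}
Combine the second inequality with \eqref{eq:duhamel}, Minkowski's inequality,
and $r\le\nu^2$. For all $M$ and $W$ we obtain
\begin{equation}
 \sum_k\norm{(\cP'(M+Z_k)-\cP'(M))W}_F^2\le C\beta(Z)^2\norm{W}_F^2.
 \label{eq:besselP}
\end{equation}

\begin{lemma}\label{lem:response}
The matrix $X(\sigma)=M(\sigma)-M_0$ has the following properties on
$\{0,1\}^{\cC}$.
\begin{enumerate}[label=\textup{(P\arabic*)}]
\item $X(0)=0$ and
$\norm{X(\sigma)-X(\sigma')}_F\le C\norm{\sigma-\sigma'}_2$.
\item $\beta\bigl((\delta_kX)_k\bigr)\le C$ at every pattern.
\item $X(g\sigma)=gX(\sigma)$ for every automorphism $g$ of $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Along a segment in $[0,1]^{\cC}$ we have
$\cJ\dot M=\sum_k\dot\sigma_k\,\partial_{\sigma_k}\phi_\sigma(M)$. The matrix
$\partial_{\sigma_k}\phi_\sigma(M)$ is supported on cell $k$ and is bounded by
\eqref{eq:phi}. This proves (P1). Since $g\cP(M)=\cP(gM)$ and
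$g\phi_\sigma(M)=\phi_{g\sigma}(gM)$, uniqueness gives (P3).

For (P2), fix $\sigma$, with solution $M$ and Jacobian $\cJ$. For each $k$
separately, move $\sigma_k$ linearly to its flipped value as $t$ runs from $0$
to $1$. Let $M+Z_k(t)$ be the solution along this path and $\cJ_k(t)$ its
Jacobian. Then $\cJ_k\dot Z_k=S_k$, where $S_k(t)$ is bounded and supported on
cell $k$. In particular, $\norm{\dot Z_k}_F\le C$.

Let $\norm{V}_F=1$ and $W=\cJ^{-1}V$, so that $\norm{W}_F\le C$. Then
\[
 \ip{V}{\dot Z_k}=\ip{W}{S_k}-\ip{(\cJ_k-\cJ)W}{\dot Z_k}.
\]
By \eqref{eq:phi}, the modulus of the right side is at most
\[
 C\Bigl(\norm{W_{[k]}}_F+\norm{Z_k\circ W}_F
 +\norm{(\cP'(M+Z_k)-\cP'(M))W}_F\Bigr).
\]
Square and sum over $k$, using \eqref{eq:bessel} and \eqref{eq:besselP}. This
gives $\beta(\dot Z(t))\le C(1+\beta(Z(t)))$. Since $Z(0)=0$, Gr\"onwall's
inequality yields $\beta(Z(1))\le C$, which is (P2).
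\end{proof}

\subsection{Concentration for sparse patterns}

Let the $\sigma_k$ now be independent Bernoulli variables with mean
\[
 \rho=\varepsilon/\log r.
\]
The constant $\varepsilon\in(0,1)$ will be fixed later, and $r$ is large in
terms of it. The constants $c,C$ do not depend on $\varepsilon$ until it has
been fixed.

\begin{lemma}\label{lem:conc}
Let $F$ be a real function of the pattern.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\sum_k(\delta_kF)^2\le v$ at every pattern, then for $t>0$,
\[
 \Prob(|F-\E F|>t)\le2\exp\bigl(-t^2\log(1/\rho)/(8v)\bigr).
\]
\item Fix $C_1>0$ and $t\in(0,1)$. Suppose $\E F^2\le C_1\rho$ and
$|\delta_kF|\le a_k+b_k$, where $a_k,b_k\ge0$ are functions of the pattern.
Suppose that $\sum_k(a_k^2+b_k^2)\le C_1$ and $\max_kb_k\le C_1r^{-1/2}$ at
every pattern, and that
\[
 \Prob\Bigl(\sum_ka_k^2>C_1\rho\Bigr)\le e^{-\sqrt r}.
\]
If $\varepsilon\le\varepsilon_0(C_1,t)$ and $r\ge r_0(C_1,t,\varepsilon)$, then
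$\Prob(|F|>t)\le2r^{-4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Ent(Z)=\E Z\log Z-\E Z\log\E Z$. For a single Bernoulli variable with
$d=F(1)-F(0)$, the ratio $\Ent(e^F)/\E e^F$ is the relative entropy of the
tilted law. It is at most $|d|$, because the likelihood ratio is at most
$e^{|d|}$. It also equals $\int_0^dx\,\ell''(x)\,dx$, where
$\ell(x)=\log(1-\rho+\rho e^x)$ satisfies $0\le\ell''(x)\le\rho e^{|x|}$.
Subadditivity of entropy over independent coordinates~\cite[Chapter 4]{BLM}
therefore gives
\begin{equation}
 \Ent(e^{\theta F})\le\E\Bigl[e^{\theta F}\sum_k\kappa(\theta\delta_kF)\Bigr],
 \qquad\kappa(d)=\min\{|d|,\rho e^{|d|}d^2\}.
 \label{eq:entropy}
\end{equation}
We also use Herbst's argument. If
$\Ent(e^{\theta F})\le v'\theta^2\E e^{\theta F}$ for $|\theta|\le\theta_0$,
then integrating the derivative of $\theta^{-1}\log\E e^{\theta F}$ gives
$\log\E e^{\theta(F-\E F)}\le v'\theta^2$ in the same range.

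(a) Splitting at $|d|=\frac12\log(1/\rho)$ shows that
$\kappa(d)\le2d^2/\log(1/\rho)$. Apply Herbst's argument with
$v'=2v/\log(1/\rho)$, and then Markov's inequality.

(b) Truncating $F$ to $[-1,1]$ preserves the hypotheses and the event $|F|>t$,
so assume $|F|\le1$. Let $|\theta|\le\theta_0=10t^{-1}\log r$. For large $r$ we
have $\theta_0b_k\le1/2$. If $|\theta\delta_kF|\le1$, then
$\kappa(\theta\delta_kF)\le3\rho\theta^2(\delta_kF)^2$. Otherwise $a_k\ge b_k$,
and $\kappa(\theta\delta_kF)\le(\theta\delta_kF)^2\le4\theta^2a_k^2$. With
$\mathcal B=\{\sum_ka_k^2>C_1\rho\}$, it follows that
\[
 \sum_k\kappa(\theta\delta_kF)\le10C_1\theta^2(\rho+1_{\mathcal B}).
\]
Moreover
$\E[1_{\mathcal B}e^{\theta F}]\le e^{2\theta_0-\sqrt r}\,\E e^{\theta F}
\le\rho\,\E e^{\theta F}$. So Herbst's argument applies with $v'=20C_1\rho$,
and
\[
 \Prob(|F-\E F|>t/2)\le2\exp(20C_1\rho\theta_0^2-\theta_0t/2)\le2r^{-4}
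\]
once $2000C_1\varepsilon\le t^2$. Finally, $|\E F|\le\sqrt{C_1\rho}\le t/2$ for
large $r$.
\end{proof}

\subsection{Uniform bounds on the nonlinear terms}

\begin{proposition}\label{prop:R}
Let $X$ be any matrix function of the pattern satisfying
\textup{(P1)--(P3)}. Put $M=M_0+X$ and
\[
 R=\cP(M)-Y_0-\cP'(M_0)X.
\]
For fixed $t\in(0,1)$ and sufficiently small fixed $\varepsilon$, with
probability $1-o(1)$,
\[
 \norm{X}_\op\le0.05\nu,\qquad\norm{R}_{\max}\le t,\qquad
 \norm{\tau R}_{\max}\le t.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: moments.} Let $Z$ be one of $X,\tau X,R,\tau R$. Then
$\norm{Z}_F^2\le C|\sigma|$ and $Z(g\sigma)=gZ(\sigma)$. Since $H$ is
transitive, the law of $h_kZ_{[k]}$ does not depend on $k$. Hence
\begin{equation}
 \E\norm{Z_{[k]}}_F^2=n^{-2}\,\E\norm{Z}_F^2\le C\rho\qquad(k\in\cC).
 \label{eq:moment}
\end{equation}
For the same reason $\E X=H\otimes X_*$ for a $6\times6$ matrix $X_*$ with
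$\norm{X_*}_F\le C\sqrt\rho$. Thus $\norm{\E X}_\op=o(\nu)$.

\emph{Step 2: operator norm.} For unit vectors $u,v$, property (P2) and
Lemma~\ref{lem:conc}(a) give
\[
 \Prob\bigl(|u^\top(X-\E X)v|>0.02\nu\bigr)\le2\exp(-cr\log(1/\rho)).
\]
Take a union bound over $u,v$ in a $1/4$-net of the sphere of size at most
$9^r$. The operator norm is at most twice the maximum over this net. Since
$\rho\to0$, we get $\norm{X-\E X}_\op\le0.04\nu$ with probability $1-o(1)$.

\emph{Step 3: rows and columns.} Let $x$ be a fixed row or column of $X$ or of
$\tau X$, and put $F=(\rho r+\norm{x}_2^2)^{1/2}$. By (P2),
$\sum_k(u^\top\delta_kx)^2\le C\norm{u}_2^2$ for all $u$. Hence
$\norm{\delta_kx}_2\le C$ and $\sum_k\norm{\delta_kx}_2^2\le Cr$. As a function
of $x$, $F$ has gradient of norm at most $1$ and Hessian of norm at most
$(\rho r)^{-1/2}$. Taylor's formula gives
\[
 \sum_k(\delta_kF)^2\le C+\frac{C}{\rho r}\sum_k\norm{\delta_kx}_2^4
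 \le\frac C\rho.
\]
Also $\E F\le C\sqrt{\rho r}$ by \eqref{eq:moment}. Apply
Lemma~\ref{lem:conc}(a) with deviation $\sqrt{\rho r}$. Outside an event of
probability at most $8re^{-c\rho^2r}\le e^{-\sqrt r}$,
\begin{equation}
 \text{all rows and columns of $X$ and $\tau X$ have norm at most }
 C\sqrt{\rho r}.
 \label{eq:rows}
\end{equation}

\emph{Step 4: entries.} An entry of $R$ or $\tau R$ has the form $F=\ip{V}{R}$,
where $V=e_ie_j^\top$ or $V=Ue_je_i^\top U$. Since $\cP'$ is self-adjoint,
\[
 \delta_kF=\ip{(\cP'(M)-\cP'(M_0))V}{\delta_kX}
 +\int_0^1\ip{(\cP'(M+u\,\delta_kX)-\cP'(M))V}{\delta_kX}du.
\]
Let $a_k$ and $b_k$ be the moduli of these two terms. As
$\norm{\delta_kX}_F\le C$, inequality \eqref{eq:duhamel} gives
$b_k\le Cr^{-1/2}$, and \eqref{eq:besselP} gives $\sum_kb_k^2\le C$. By (P2),
\[
 \sum_ka_k^2\le C\norm{(\cP'(M)-\cP'(M_0))V}_F^2\le C.
\]

We claim that this sum is at most $C\rho$ when \eqref{eq:rows} holds. Let
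$\mathcal W\subset\R^{2r}$ consist of the coordinate vectors and their images
under $\widehat U$. For $w\in\mathcal W$, the number $\norm{\widehat Xw}_2$ is
the norm of a row or column of $X$ or $\tau X$. Also
$\widehat V=w_1w_2^\top+w_2w_1^\top$ for some $w_1,w_2\in\mathcal W$. The matrix
$\widetilde P=P_0\oplus P_0$ commutes with the involution $\widehat U$, so
\[
 e^{\ii z\widehat M_0/\nu}=\cos(z\widetilde P)+\ii\,\widehat U\sin(z\widetilde P).
\]
Since $\widetilde P$ is block diagonal with $6\times6$ blocks, this matrix sends
each element of $\mathcal W$ to a combination of at most twelve elements of
$\mathcal W$, with coefficients of modulus at most $1$. Thus
$\norm{\widehat Xe^{\ii z\widehat M_0/\nu}\widehat V}_F\le C\sqrt{\rho r}$ for
all $z$, and \eqref{eq:duhamel} at $M_0$ proves the claim.

Together with \eqref{eq:moment}, this verifies the hypotheses of
Lemma~\ref{lem:conc}(b). A union bound over the $2r^2$ entries finishes the
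proof.
\end{proof}

Return now to the solution $M=M_0+X$ of \eqref{eq:monotone}, and put
\[
 Y=\cP(M)=\phi_\sigma(M),\qquad G=X+(D-\lambda)(Y-Y_0).
\]
The matrix $G$ measures the nonlinearity of $\phi_\sigma$. It need not be small
on the defects, but $\tau$ spreads it over all entries.

\begin{lemma}\label{lem:G}
For fixed $t\in(0,1)$ and sufficiently small fixed $\varepsilon$, we have
$\norm{\tau G}_{\max}\le t$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Since $\cP$ is Lipschitz, $\norm{G}_F^2\le C|\sigma|$. Also
$G(g\sigma)=gG(\sigma)$, so \eqref{eq:moment} holds for $Z=\tau G$. An entry of
$\tau G$ is $F=\ip{V}{G}$ with $V=Ue_je_i^\top U$, and
$\norm{V}_{\max}\le C/r$.

Write $G=M-M_0+(D-\lambda)(\phi_\sigma(M)-Y_0)$. For fixed $\sigma$ this is an
entrywise function of $M$. Let $G'$ be the matrix of its entrywise derivatives
at $M(\sigma)$. These derivatives are bounded and Lipschitz. On a cell with
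$\sigma_k=0$ they vanish at $M_0$, because $\phi_\pm'=1/(\lambda-3y^2)$ in the
range of \eqref{eq:branch}. Therefore
\[
 \norm{G'}_F^2\le C(\norm{X}_F^2+|\sigma|)\le C|\sigma|.
\]
The moduli of the entries of $\delta_kG-G'\circ\delta_kX$ have sum at most $C$.
Indeed, the Taylor remainder contributes at most $C\norm{\delta_kX}_F^2$, and
the change of $\phi_\sigma$ on cell $k$ contributes at most $C$. Thus
$|\delta_kF|\le a_k+b_k$ with
\[
 a_k=\bigl|\ip{V\circ G'}{\delta_kX}\bigr|,\qquad b_k=C/r.
\]
By (P2), $\sum_ka_k^2\le C|\sigma|/r^2$. This is always at most $C$. By
Chernoff's bound it is at most $C\rho$ outside an event of probability
$e^{-c\rho n^2}$. Apply Lemma~\ref{lem:conc}(b) and a union bound.
\end{proof}

\subsection{The defects survive}

Put $\Delta=Y-Y_0$, so that $\Delta-R=\cP'(M_0)X$. By \eqref{eq:base},
\[
 \tau X=X-\cL(\Delta-R),\qquad\tau\Delta=-(\Delta-R)+\tau R.
\]
Substitute these into $\tau G=\tau X+(\widetilde D-\lambda)\tau\Delta$ and use
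\eqref{eq:ops}. The result is
\[
 (K+\lambda)\Delta-X=E,\qquad
 E:=(K+\lambda)R+(\widetilde D-\lambda)\tau R-\tau G.
\]
On the other hand, cell $k$ of
$(K+\lambda)(\overline Y_\sigma-Y_0)-(\overline M_\sigma-M_0)$ equals
$h_k\Psi(B_{\sigma_k})$, which is zero. Subtracting gives
\begin{equation}
 \boxed{\;(K+\lambda)(Y-\overline Y_\sigma)-(M-\overline M_\sigma)=E.\;}
 \label{eq:key}
\end{equation}
We have $Y-\overline Y_\sigma=\phi_\sigma(M)-\phi_\sigma(\overline M_\sigma)$,
and $\phi_\pm$ are decreasing. So $(Y-\overline Y_\sigma)\circ
(M-\overline M_\sigma)$ has no positive entry. Pair cell $k$ of \eqref{eq:key}
with $(Y-\overline Y_\sigma)_{[k]}$ and use $K+\lambda\succeq0.38$. This yields
\[
 0.38\,\norm{(Y-\overline Y_\sigma)_{[k]}}_F\le\norm{E_{[k]}}_F
 \qquad(k\in\cC).
\]
Choose a small absolute constant $t$, and then fix $\varepsilon$ as
Proposition~\ref{prop:R} and Lemma~\ref{lem:G} require. Together with
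Chernoff's bound, they show that with probability $1-o(1)$,
\begin{equation}
 \norm{Y-\overline Y_\sigma}_{\max}\le10^{-3},\qquad
 \norm{X}_\op\le0.05\nu,\qquad
 \tfrac12\rho n^2\le|\sigma|\le2\rho n^2.
 \label{eq:good}
\end{equation}

Take a pattern satisfying \eqref{eq:good}. The entries of $Y$ have the signs of
$\overline Y_\sigma$ and moduli in $[0.9,2]$. Hence $M=\lambda Y-Y^{\circ3}$ by
\eqref{eq:branch}. The singular values of $M_0$ are at least $0.1\nu$, so those
of $M$ are at least $0.05\nu$. Thus $Q=Y/\nu$ is orthogonal, and $M=YP$ with
$P$ symmetric and $P\succeq0.05I$. By Lemma~\ref{lem:criterion}, $Q$ is a
strict local minimizer with the stated curvature. Its entries satisfy
$\sqrt r\,|q_{ij}|=|Y_{ij}|/\sqrt{1.5}\in[0.7,1.7]$.

To locate its value, note that
\[
 \nu^{-4}\norm{Y_0}_4^4=\tfrac19\tr A_0=\tfrac19(4\alpha+2s^2)=1.2101\ldots
\]
Passing to $\overline Y_\sigma$ changes this number by $O(\rho)$. Passing on to
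$Y$ multiplies it by a factor in $[0.995,1.005]$. So $1.2<f_r(Q)<1.22$ for
large $r$.

\subsection{Counting}\label{sec:count}

\paragraph{Part (i).}
The patterns satisfying \eqref{eq:good} have total probability at least $1/2$,
and each has probability at most $\rho^{\rho n^2/2}$. Their number is therefore
at least
\[
 \tfrac12\rho^{-\rho n^2/2}\ge\exp(cr^2\log\log r/\log r).
\]
Since $\sgn B_0\ne\sgn B_1$, different patterns give different minimizers. An
equivalence class has at most $(2^rr!)^2=e^{O(r\log r)}$ elements. So at least
$L(r)$ classes occur if $c_0$ is small.

By Cauchy--Schwarz, $f_r\ge1$, with equality at normalized Hadamard matrices.
These exist in order $r=6\cdot2^a12^b>6$, because $r$ is a product of the
Hadamard orders $2$, $12$, and $72$. The last two come from Paley's
construction with the primes $11$ and $71$.

\paragraph{Part (ii).}
Choose $r'=6\cdot2^a$ with $r/2<r'\le r$, and let $Q\in\Or(r')$ be a minimizer
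from (i). Then $Q\oplus I_{r-r'}$ is stationary. For
$\Omega=\bigl(\begin{smallmatrix}\Omega_1&Z\\-Z^\top&\Omega_2\end{smallmatrix}\bigr)$,
formula \eqref{eq:hessian} gives
\[
 \cH_{Q\oplus I}(\Omega)
 =\cH_Q(\Omega_1)-\tr\bigl(Z^\top(I+A_Q)Z\bigr)-\norm{\Omega_2}_F^2.
\]
This form is nonsingular, since
$\norm{A_Q}_\op\le\norm{Q^{\circ3}}_F\le Cr^{-1/2}<1$. Dividing again by
$(2^rr!)^2$ and decreasing $c_0$ proves (ii).

\paragraph{Part (iii).}
The stationary points solve the $r(r+1)/2$ quadratic equations $Q^\top Q=I$ and
the $r(r-1)/2$ quartic equations $A_Q=A_Q^\top$. These are $r^2$ equations in
$r^2$ unknowns. A vector in the kernel of their Jacobian is tangent to $\Or(r)$
by the first group, and lies in the kernel of the Hessian by the second. So
each nondegenerate stationary point is a nonsingular solution. B\'ezout's
theorem bounds the number of these by
$2^{r(r+1)/2}4^{r(r-1)/2}\le2^{3r^2/2}$. Theorem~\ref{thm:main} is proved.
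\qed

\section{A variant for the $\ell_1$ norm}

\begin{theorem}\label{thm:l1}
After decreasing $c_0$, for all large $r=6\cdot2^a12^b$ the function
$\sum_{i,j}|q_{ij}|$ has at least $L(r)$ pairwise inequivalent strict local
maximizers on $\Or(r)$.
\end{theorem}

\begin{proof}
Put $\zeta=1/\sqrt{10}$. In the coordinates \eqref{eq:coords},
\[
 \sgn B_0=B_0'P',\qquad B_0'=[2-\zeta,-1-\zeta,3\zeta,3\zeta],\qquad
 P'\longleftrightarrow\bigl(\tfrac23,\tfrac1{3\zeta}\bigr).
\]
The matrix $B_0'/3$ is orthogonal, and $P'\succeq0.1I$ is symmetric and
commutes with it. These are the only properties of the fixed pair
$(B_0,\lambda I-A_0)$ used in Lemma~\ref{lem:polar} and
Proposition~\ref{prop:R}. Both therefore hold with $Y_0=H\otimes B_0'$ and
$P_0=I_n\otimes P'$, and with $M_0,U,\tau,\cL$ redefined accordingly.

Keep $\overline Y_\sigma$ as before, and take $M=\sgn\overline Y_\sigma$. Then
$X=M-M_0$ has cells $h_k\sigma_k[0,0,-2,0]$. It satisfies (P1)--(P3), because
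the matrices $\delta_kX$ have disjoint supports. By \eqref{eq:base},
\[
 \cP(M)=(Y_0+\cL^{-1}X)-\cL^{-1}\tau X+R.
\]
Cell $k$ of $Y_0+\cL^{-1}X$ is $h_kB_0'$ if $\sigma_k=0$. If $\sigma_k=1$, it is
\[
 h_k\bigl[\,2-\zeta,\;-1-\zeta,\;2\zeta-1,\;2\zeta+\tfrac12\,\bigr].
\]
In both cases its entries have the signs of $M_{[k]}$ and moduli above $0.36$.

Proposition~\ref{prop:R} controls $R$ and $\norm{X}_\op$. The entries of
$\tau X$ are controlled by \eqref{eq:moment} and Lemma~\ref{lem:conc}(b), with
$a_k=0$ and $b_k=C/r$. So for small $\varepsilon$, with probability $1-o(1)$,
the matrix $M$ is nonsingular and its polar factor $Q=\cP(M)/\nu$ satisfies
$\sgn Q=M$. Near $Q$ the $\ell_1$ norm then equals $\ip{M}{\,\cdot\,}$, whose
unique maximizer on $\Or(r)$ is $Q$. Count as in Section~\ref{sec:count}.
\end{proof}

\section{Proof scope and technical checks}

\begin{enumerate}[label=\arabic*.]
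\item \textbf{Dimensions.} The bounds for local extrema are proved for large
$r=6n$ where a transitive Hadamard matrix of order $n$ exists. Transitivity is
used only for the moment estimates of Step~1 and their repetition in
Lemma~\ref{lem:G}. For other $r$ we prove only the bound on stationary points.

\item \textbf{The logarithmic gap.} The density $\rho=\varepsilon/\log r$ comes
from a union bound over all entries. We do not know whether $f_r$ can have
$e^{cr^2}$ nondegenerate local minimizers.

\item \textbf{Where indefiniteness does hold.} Summing the second derivatives
of $f_r$ along all rotations of two columns gives $4(3r-(r+2)f_r(Q))$. With
Jin's theorem, this shows that a stationary point with $3r/(r+2)<f_r(Q)<r$ has
an indefinite Hessian. Theorem~\ref{thm:main}(i) shows that the lower threshold
cannot be replaced by $1.2$.

\item \textbf{Exactness.} The modifications $\chi$ and $\phi_\pm$ are inactive
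for patterns satisfying \eqref{eq:good}. The resulting matrices are exactly
orthogonal and exactly stationary for $f_r$.

\item \textbf{Numerical input.} The only numerical work is the evaluation of
$\gamma,s,\alpha$ and the table in Lemma~\ref{lem:cell}. The proof of that
lemma would tolerate entries of $\Psi(B_*)$ as large as $0.04$.
\end{enumerate}

\end{document}
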